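\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{exm}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Lower bounds for large deviations of least squares estimators\\ of a damped harmonic in strictly sub-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A harmonic damped by the factor $(1+t)^{-1/2}$ is observed in an arbitrary continuous, wide-sense stationary, jointly strictly sub-Gaussian noise with a bounded spectral density $f$. At almost every frequency where $f>0$, moderate deviations of the least squares estimator of the amplitude are shown to have exactly the Gaussian exponent. If the amplitude is small and $f$ is not almost everywhere zero on the parameter interval, the least squares estimator of the frequency misses its normalizing rate by a power of the observation time. These results limit the possible improvements of the upper bounds of Ivanov and Orlovskyi for each noise of the class separately. Both fail if the sub-Gaussian constant may exceed the variance by a factor $1+\delta$. The method also extends the Gaussian criterion of sample continuity to this class when $\lambda f(\lambda)$ is eventually nonincreasing.
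\end{abstract}

\section{Introduction}

Exponential inequalities for the error of a parametric estimator go back to Ibragimov and Has'minskii \cite{IH}. For the least squares estimator (l.s.e.) in nonlinear regression they were proved by Prakasa Rao \cite{Rao} for Gaussian errors and by Sieders and Dzhaparidze \cite{SD} for independent sub-Gaussian errors. General contrasts are treated by Golubev and Spokoiny \cite{GS}. Ivanov \cite{Iv} in discrete time, and Ivanov and Orlovskyi \cite{IO} in continuous time, replaced independence by the requirement that the noise be jointly strictly sub-Gaussian (j.s.s.-G.). All these results are upper bounds.

The results in the opposite direction that we know of use more structure. Peligrad, Sang, Zhong and Wu \cite{PSZW} found exact moderate deviations for linear processes and regression estimators built from independent innovations. Peligrad and Wu \cite{PW} proved a central limit theorem for Fourier transforms, at almost every frequency, for strictly stationary ergodic regular sequences. Strict sub-Gaussianity is known to force Gaussian behaviour in some problems with independent variables, see Guionnet and Husson \cite{GH} and Bobkov, Chistyakov and G\"otze \cite{BCG}. Here we obtain lower bounds from the j.s.s.-G. property and the covariance alone.

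Let
\begin{equation}\label{model}
X(t)=a(t,\theta)+\eps(t),\qquad t\in[0,T],
\end{equation}
where $a$ is smooth and $\theta$ lies in a bounded open interval $\Theta$ with closure $\Theta^c$.

\begin{defin}
An l.s.e. $\theta_T$ is a measurable point of minimum over $\tau\in\Theta^c$ of $Q_T(\tau)=\int_0^T[X(t)-a(t,\tau)]^2dt$.
\end{defin}

\begin{defin}
A family of centered random variables (r.v.'s) is j.s.s.-G. if every finite linear combination $Y$ of its members satisfies
\begin{equation}\label{ssg}
Ee^{Y}\le\exp\{\tfrac12EY^2\}.
\end{equation}
\end{defin}

By Fatou's lemma, \eqref{ssg} extends to the closed linear span of the family in $L_2$. It implies $P\{Y\ge x\}\le\exp\{-x^2/(2EY^2)\}$ for $x>0$. Our assumptions on the noise are those of \cite[Corollaries 1 and 2]{IO}.

\smallskip
{\bf N1.} The process $\eps(t)$, $t\in\R$, has almost surely (a.s.) continuous paths.

{\bf N2.} The process $\eps$ is j.s.s.-G.

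{\bf N3.} $E\eps(t)\eps(s)=\int_\R e^{i\lambda(t-s)}f(\lambda)d\lambda$, where $f$ is even and $0<f_0=\operatorname{ess\,sup}f<\infty$.
\smallskip

Thus stationarity is needed in the wide sense only. Put
\[
d_T^2=\int_0^T\Bigl(\frac{\partial a}{\partial\theta}(t,\theta)\Bigr)^2dt,\qquad
\Phi_T(u,v)=\int_0^T\bigl[a(t,\theta+u/d_T)-a(t,\theta+v/d_T)\bigr]^2dt .
\]
For a scalar parameter, \cite{IO} gives the following two bounds, valid for large $T$ and $R$. If $c_0(u-v)^2\le\Phi_T(u,v)\le c_1(u-v)^2$, then
\begin{equation}\label{IO2}
P\{d_T|\theta_T-\theta|\ge R\}\le Be^{-bR^2}
\end{equation}
for any $b<c_0/(32\pi f_0)$. Suppose instead that $\Phi_T$ satisfies H\"older and growth bounds with polynomial constants, and that $\Phi_T(u,0)$ is at least a suitable multiple of $g_T(R)$ for $R\le|u|\le R+1$. If $g_T$ increases to infinity and $g_T(R)/\ln R\to\infty$ as $R,T\to\infty$, then
\begin{equation}\label{IO1}
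P\{d_T|\theta_T-\theta|\ge R\}\le B_0e^{-b_0g_T(R)} .
\end{equation}

A Gaussian example limits what can be proved for the whole class {\bf N1}--{\bf N3} at once. It says nothing about a given non-Gaussian noise, such as the series with Bernoulli coefficients in \cite[Example 4.2]{IO}. Since \eqref{ssg} is only an upper bound, one could expect some noises to admit much stronger theorems. We show that no noise of the class admits \eqref{IO2} in general with $b>c_0/(4\pi f_0)$, and that none admits \eqref{IO1} in general with $g_T(R)$ a small multiple of $\ln R$. One explicit family of regression functions, the harmonics damped by $(1+t)^{-1/2}$, serves for all noises.

Section~\ref{s2} contains the main tool, a lower bound for Haar series with dependent j.s.s.-G. coefficients. It is applied to the l.s.e. of the amplitude and of the frequency in Section~\ref{s3}. In Section~\ref{s4} we show that, when $\lambda f(\lambda)$ is eventually nonincreasing, condition {\bf N1} is either automatic (up to modification) or impossible, depending on $f$ alone. The examples of Section~\ref{s5} show that the result on the amplitude fails for slower power damping, and that both lower bounds fail if the constant $\frac12$ in \eqref{ssg} is increased by any amount.

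The letters $C$ and $c$ denote positive constants that may change from one formula to another, and $x_\pm=\max(\pm x,0)$.

\section{Lower bounds for Haar series with jointly strictly sub-Gaussian coefficients}\label{s2}

Let $\Lambda$ be a bounded half-open interval with normalized Lebesgue measure $m$. Let $\D_j$ be the partition of $\Lambda$ into $2^j$ equal half-open intervals, $\D=\bigcup_{j\ge0}\D_j$, and let $M_j$ be the operator of averaging over the intervals of $\D_j$. The right and left halves of $I\in\D$ are $I_+$ and $I_-$. Consider r.v.'s $\zeta_I$, $I\in\D$, with the following property.

\smallskip
{\bf D.} The family $\{\zeta_I\}$ is j.s.s.-G., and $E(\sum c_I\zeta_I)^2\le\sum c_I^2$ for all finite sums.
\smallskip

Set $x_I=\zeta_I^2-E\zeta_I^2\ge-1$. For $\lambda\in I\in\D_j$ put $\zeta_j(\lambda)=\zeta_I$, $x_j(\lambda)=x_I$, $v_j(\lambda)=E\zeta_I^2$, and $r_j(\lambda)=\pm1$ if $\lambda\in I_\pm$. We study
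\[
S_n=\sum_{j=0}^{n-1}\zeta_jr_j,\qquad V_n=\sum_{j=0}^{n-1}v_j\le n .
\]
Write $\PP=P\otimes m$, and $\EE$ for the corresponding expectation.

The first lemma is the standard Gaussian linearization of a quadratic form (see \cite{BK,HKZ}). Strict sub-Gaussianity makes the centering in it exact.

\begin{lemma}\label{l1}
Let {\bf D} hold, and let $Y_1,\dots,Y_k$ be the arithmetic means of $x_I$ over disjoint sets of $N$ indices each. Then for $0<t\le N/4$ and $z\ge0$
\begin{equation}\label{pos}
E\exp\Bigl\{t\sum_{i=1}^k(Y_i-z)_+\Bigr\}\le\bigl(1+e^{2t^2/N-tz}\bigr)^k .
\end{equation}
\end{lemma}

\begin{proof}
Take finitely many $s_I\in[0,\frac14]$. Let $S=\diag(s_I)$, let $B$ be the covariance matrix of the corresponding $\zeta_I$, and let $A=S^{1/2}BS^{1/2}$, so that $0\le A\le S$. If $g$ is an independent standard Gaussian vector, then by \eqref{ssg}
\[
Ee^{\sum s_I\zeta_I^2}=Ee^{\sum\sqrt{2s_I}\,g_I\zeta_I}\le Ee^{\langle Ag,g\rangle}=\det(1-2A)^{-1/2}\le e^{\Tr A+2\Tr A^2}.
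\]
Here $\Tr A=\sum s_IE\zeta_I^2$ and $\Tr A^2\le\sum s_I^2$. Hence $Ee^{\sum s_Ix_I}\le e^{2\sum s_I^2}$. Now bound the exponential in \eqref{pos} by $\prod_i(1+e^{t(Y_i-z)})$, expand the product, and apply the last inequality to each term with $s_I=t/N$.
\end{proof}

There is no similar bound for lower tails. Let a vector in $\R^N$ equal $0$ with probability $2/(N+2)$, and otherwise be uniform on the sphere of radius $\sqrt{N+2}$. Its covariance is the identity. It is j.s.s.-G., since it is rotation invariant and the even moments $N(N+2)^{k-1}$ of its norm do not exceed the Gaussian ones. The next lemma shows that an exponential bound for the lower tail nevertheless holds along a randomly chosen branch of $\D$.

\begin{lemma}\label{l2}
Let {\bf D} hold. For any $\delta\in(0,1)$ there are $K\ge1$ and $C,c>0$, depending only on $\delta$, such that
\[
\PP\Bigl\{\sum_{j<n}\min(\zeta_j^2,K)\le V_n-\delta n\Bigr\}\le Ce^{-cn},\qquad n\ge1 .
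\]
\end{lemma}

\begin{proof}
Choose an integer $L\ge1$ and a number $K\ge1$ such that
\[
\varrho:=\sum_{l\ge L}2^{1-l/4}\le\frac{\delta}{256},\qquad e^{1-K/4}\le\frac\delta{32}.
\]
We may assume $n>4L/\delta$. Put $z_j=(\zeta_j^2-K)_+$ and $\tilde x_j=x_j-z_j=\min(\zeta_j^2,K)-v_j\in[-1,K]$. Then $\sum_{j<n}\tilde x_j\ge-L+\Sigma_1-\Sigma_2-\Sigma_3$, where
\[
\Sigma_1=\sum_i(\tilde x_{i+L}-M_i\tilde x_{i+L}),\qquad
\Sigma_2=\sum_iM_iz_{i+L},\qquad
\Sigma_3=\sum_i(M_ix_{i+L})_-,
\]
and the sums are over $0\le i<n-L$. It suffices to show that each of $-\Sigma_1$, $\Sigma_2$, $\Sigma_3$ reaches $\delta n/4$ with exponentially small probability.

Fix the values of all $\zeta_I$ and split $\Sigma_1$ according to the residue of $i$ modulo $L$. We get $L$ martingales on $(\Lambda,m)$ with increments bounded by $2K$. By Azuma's inequality,
\[
\PP\{\Sigma_1\le-\delta n/4\}\le L\exp\{-\delta^2n/(128K^2L^2)\}.
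\]

For a fixed $\lambda$, $2^L\Sigma_2$ does not exceed a sum of the variables $(x_I-K+1)_+$ over at most $2^Ln$ different intervals. Lemma~\ref{l1} with $N=1$, $t=\frac14$, followed by Jensen's inequality, gives $Ee^{\Sigma_2/4}\le\exp\{ne^{1-K/4}\}$. Therefore $\PP\{\Sigma_2\ge\delta n/4\}\le e^{-\delta n/32}$.

To treat $\Sigma_3$ we bound negative parts by positive ones. For $0\le i\le n$ put
\[
y_i=\sum_{L\le l<n-i}2^{l/4}(M_ix_{i+l})_-,\qquad p_i=\sum_{L\le l<n-i}2^{l/4}(M_ix_{i+l})_+ .
\]
The identity $x_-=x_+-x$ gives
\[
M_{i-1}(M_ix_j)_-=M_{i-1}(M_ix_j)_+-M_{i-1}x_j\le M_{i-1}(M_ix_j)_++(M_{i-1}x_j)_-,
\]
and so
\begin{equation}\label{drift}
M_{i-1}y_i\le2^{-1/4}y_{i-1}+M_{i-1}p_i,\qquad1\le i\le n .
\end{equation}
The function $y_i$ is constant on the intervals of $\D_i$. Hence $\prod_{i=1}^n(1+y_i)/(1+M_{i-1}y_i)$ has $m$-integral $1$. As $y_n=0$, this means that
\[
\int\prod_{i=1}^n\frac{1+y_{i-1}}{1+M_{i-1}y_i}\,dm=1+y_0 .
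\]
For $y,p\ge0$ we have
\[
\ln\frac{1+y}{1+2^{-1/4}y+p}\ge\frac{(1-2^{-1/4})y}{1+y}-p\ge\frac{\min(y,1)}{16}-p .
\]
Also $(M_ix_{i+L})_-\le\min(y_i,1)$ for $i<n-L$. Together with \eqref{drift} this yields
\begin{equation}\label{pathwise}
\int e^{\Sigma_3/16-H}dm\le1+y_0,\qquad H=\sum_{i=1}^nM_{i-1}p_i .
\end{equation}

For a fixed $\lambda$ we can write $H=\frac12\sum_{l\ge L}2^{l/4}H_l$, where $H_l$ is the sum of the positive parts of at most $2n$ means over disjoint sets of $2^l$ indices. Lemma~\ref{l1} with $t=2^{l/2}/4$, $z=0$ gives
\[
E\exp\{2^{l/2}H_l/4\}\le(1+e^{1/8})^{2n}\le e^{2n}.
\]
H\"older's inequality with the weights $2^{1-l/4}$ then gives $Ee^H\le e^{2\varrho n}$. The same lemma with $k=1$ shows that $E(M_0x_l)_+\le4\cdot2^{-l/2}$. Since $EM_0x_l=0$, we obtain $Ey_0=Ep_0\le2\varrho\le1$. By \eqref{pathwise} and the Cauchy--Schwarz inequality, $\EE e^{\Sigma_3/32}\le2e^{\varrho n}$. Hence $\PP\{\Sigma_3\ge\delta n/4\}\le2e^{-\delta n/256}$.
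\end{proof}

We now make an exponential change of measure in the variable $\lambda$, as is done for multiplicative cascades \cite{KP} and for moderate deviations of martingales \cite{De}. To obtain statements about almost every $\lambda$, we make it inside an arbitrary nonrandom set.

Let $\Gamma\subset\Lambda$ be a Borel set with $m(\Gamma)>0$, let $\mu=m(\,\cdot\mid\Gamma)$, and let $\EE_\mu$ be the expectation under $P\otimes\mu$. Let $b_j$ be the conditional $\mu$-mean of $r_j$ given $\D_j$, with $b_j=0$ on intervals of $\mu$-measure zero. For $\gamma>0$ put
\[
Z_n=\prod_{j<n}\frac{e^{\gamma\zeta_jr_j}}{\cosh\gamma\zeta_j+b_j\sinh\gamma\zeta_j},\qquad
W_n=\ln Z_n-\gamma S_n+\frac{\gamma^2}2V_n .
\]
For any fixed values of the $\zeta_I$, the sequence $Z_n$ is a positive martingale on $(\Lambda,\mu)$ with mean $1$.

\begin{lemma}\label{l3}
Let {\bf D} hold, $\delta\in(0,1)$ and $q\ge1$. There are $\gamma_0,C,c>0$, depending only on $\delta$ and $q$, such that
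\[
\EE_\mu e^{qW_n}\le Ce^{2q\delta\gamma^2n}\qquad\text{whenever }\gamma\le\gamma_0\text{ and }m(\Gamma)\ge e^{-cn}.
\]
\end{lemma}

\begin{proof}
Let $K,C_1,c_1$ be the constants of Lemma~\ref{l2} for $\delta/2$, and put
\[
c=\min\Bigl(\frac{c_1}2,\frac{\delta^2}{12K^2},\frac\delta{4q}\Bigr),\qquad
\gamma_0^2=\min\Bigl(\frac1{16q^2},\frac\delta{2K^2},\frac cq\Bigr).
\]
All sums below are over $j<n$. By the inequality between arithmetic and geometric means, $\cosh z+b\sinh z\ge(\cosh z)^{1-|b|}e^{bz}$ for $|b|\le1$. Hence
\begin{equation}\label{WU}
W_n\le-\gamma\sum b_j\zeta_j+U,\qquad U=\frac{\gamma^2}2V_n-\sum(1-|b_j|)\ln\cosh\gamma\zeta_j .
\end{equation}

The density of $\mu$ on $\D_n$ is $\prod(1+b_jr_j)$, and it is at most $1/m(\Gamma)\le e^{cn}$. The conditional $\mu$-mean of $(1+b_jr_j)^{-1/2}$ given $\D_j$ is $\frac12(\sqrt{1+b_j}+\sqrt{1-b_j})\le e^{-b_j^2/8}$. Consequently
\begin{equation}\label{hell}
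\int\exp\Bigl\{\frac18\sum b_j^2\Bigr\}d\mu\le e^{cn/2}.
\end{equation}
The $b_j$ are nonrandom. So {\bf D}, \eqref{hell} and Jensen's inequality give
\begin{equation}\label{f1}
\EE_\mu e^{-2q\gamma\sum b_j\zeta_j}\le\int e^{2q^2\gamma^2\sum b_j^2}d\mu\le e^{8q^2\gamma^2cn}\le e^{2q\delta\gamma^2n}.
\end{equation}

The function $\ln\cosh z$ increases in $|z|$ and is at least $z^2/2-z^4/12$. Therefore
\[
U\le\frac{\gamma^2}2\Bigl(V_n-\sum\min(\zeta_j^2,K)+K\sum|b_j|+\gamma^2K^2n\Bigr).
\]
Thus $U\le\delta\gamma^2n$, unless the event of Lemma~\ref{l2} (for $\delta/2$) occurs or $\sum b_j^2>\delta^2n/K^2$. By that lemma and \eqref{hell}, these events have $P\otimes\mu$-probability at most $C_1e^{-cn}$ and $e^{-cn}$, respectively. Moreover, $2qU\le q\gamma^2n\le cn$ everywhere. Hence $\EE_\mu e^{2qU}\le e^{2q\delta\gamma^2n}+C_1+1$. Combine this with \eqref{WU} and \eqref{f1} by the Cauchy--Schwarz inequality.
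\end{proof}

\begin{thm}\label{t1}
Let {\bf D} hold. For any $\delta\in(0,1)$ there are $\gamma_0\in(0,1]$ and $C,c>0$, depending only on $\delta$, such that the following is true for each $\gamma\in(0,\gamma_0]$.

{\rm(i)} For every $n\ge1$ and all $\lambda$ outside a set of $m$-measure at most $e^{-cn}$,
\begin{equation}\label{mgf}
\ln Ee^{\gamma S_n(\lambda)}\ge\frac{\gamma^2}2\bigl(V_n(\lambda)-\delta n\bigr)-C .
\end{equation}

{\rm(ii)} If $m(\Gamma)>0$, then a.s. there are nested intervals $J_n\in\D_n$, all meeting $\Gamma$, such that $S_n\ge\frac\gamma2(V_n-\delta n)$ on $J_n$ for all sufficiently large $n$.
\end{thm}

\begin{proof}
It is enough to prove both statements with $5\delta$ in place of $\delta$.

(i) Let $p=1+\delta$, let $q$ be the conjugate exponent, and take the constants of Lemma~\ref{l3}. Let $\Gamma$ be the set of those $\lambda$ for which
\[
E\exp\{p\gamma S_n-p\gamma^2V_n/2\}<C^{-p/q}e^{-2p\delta\gamma^2n}.
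\]
If $m(\Gamma)\ge e^{-cn}$, then H\"older's inequality and Lemma~\ref{l3} give the contradiction
\[
1=\EE_\mu Z_n\le\bigl(\EE_\mu e^{p\gamma S_n-p\gamma^2V_n/2}\bigr)^{1/p}\bigl(\EE_\mu e^{qW_n}\bigr)^{1/q}<1 .
\]
So $m(\Gamma)<e^{-cn}$. Outside $\Gamma$,
\[
\ln Ee^{p\gamma S_n}+\frac pq\ln C\ge\frac{(p\gamma)^2}{2p}(V_n-4\delta n)\ge\frac{(p\gamma)^2}2(V_n-5\delta n).
\]
It remains to rename $p\gamma$ as $\gamma$.

(ii) For fixed values of the $\zeta_I$, the probability measures $Z_nd\mu$ on $\D_n$ are consistent. They define a probability measure $\nu$ on nested sequences $(J_n)$, and $\nu$-almost every sequence has $\mu(J_n)>0$ for all $n$. On the set $F_n=\{S_n<\frac\gamma2(V_n-5\delta n)\}$ we have $Z_n\le\exp\{W_n-5\delta\gamma^2n/2\}$. By Lemma~\ref{l3} with $q=1$, for all large $n$,
\[
E\,\nu\{J_n\subset F_n\}=\EE_\mu Z_n\mathbf 1_{F_n}\le Ce^{-\delta\gamma^2n/2}.
\]
Thus $\sum_n\nu\{J_n\subset F_n\}<\infty$ a.s., and the Borel--Cantelli lemma for $\nu$ completes the proof.
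\end{proof}

\section{Large deviations in models with a damped harmonic}\label{s3}

Assume {\bf N1}--{\bf N3} and write $\hat h(u)=\int h(t)e^{iut}dt$. The integral $\eps(h)=\int_0^\infty h(t)\eps(t)dt$ extends by continuity to all $h\in L_2(\R_+)$. These integrals form a j.s.s.-G. family, and
\begin{equation}\label{var}
E\eps(h)^2=\int_\R f|\hat h|^2du\le2\pi f_0\|h\|^2 .
\end{equation}
Put
\[
w(t)=(1+t)^{-1/2},\qquad\eta_T(\lambda)=\int_0^Tw(t)\cos\lambda t\;\eps(t)\,dt .
\]
Following an idea of Salem and Zygmund \cite{SZ}, also used in \cite{PW}, we regard the frequency as a random variable. We expand $\eta_T$ in the Haar system in that variable.

For $I\in\D$ write $\langle F\rangle_I=|I|^{-1}(\int_{I_+}F-\int_{I_-}F)$. Then $M_{j+1}F-M_jF=r_j\langle F\rangle_I$ on $I\in\D_j$. By the Cauchy--Schwarz inequality,
\[
|I|^2\langle F\rangle_I^2\le\int_{I_+}\int_{I_-}(F(x)-F(y))^2dy\,dx .
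\]
The rectangles $I_+\times I_-$ are disjoint, and $0<x-y\le|I|$ on $I_+\times I_-$. So for $F\in L_2(\R)$ and any positive nondecreasing function $\chi$,
\begin{equation}\label{haar}
\sum_{I\in\D}\frac{|I|^2}{\chi(|I|)}\langle F\rangle_I^2\le\int_0^{|\Lambda|}\|F(\cdot+s)-F\|_{L_2(\R)}^2\frac{ds}{\chi(s)} .
\end{equation}

Let $\Lambda\subset\R_+$, let $\lambda_I$ be the midpoint of $I$, and set
\[
h_I(t)=t^{-1/2}\langle\cos(\cdot\,t)\rangle_I=-|I|^{1/2}h_*(|I|t)\sin\lambda_It,\qquad h_*(x)=2x^{-3/2}\Bigl(1-\cos\frac x2\Bigr).
\]
Note that $\|h_*\|^2=\int_0^\infty y^{-3}(1-\cos y)^2dy=\ln2$. In this section
\[
\zeta_I=\eps(h_I)/\sigma,\qquad\sigma^2=2\pi^3f_0 ,
\]
and $n$ is tied to $T$ by $2^n\le T<2^{n+1}$.

\begin{lemma}\label{l4}
Under {\bf N1}--{\bf N3} these $\zeta_I$ satisfy {\bf D}, and
\begin{equation}\label{approx}
E\bigl(\eta_T(\lambda)-\sigma S_n(\lambda)\bigr)^2\le C,\qquad\lambda\in\Lambda,\ T\ge2 .
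\end{equation}
For almost every $\lambda\in\Lambda$,
\begin{equation}\label{lim}
\lim_{T\to\infty}\frac{\sigma^2V_n(\lambda)}{\ln T}=\lim_{T\to\infty}\frac{E\eta_T^2(\lambda)}{\ln T}=\pi f(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be continuous with compact support in $(0,\infty)$, and let $F(\lambda)=\int t^{-1/2}y(t)\cos\lambda t\,dt$. Then $\langle F\rangle_I=\int yh_I\,dt$. By \eqref{haar} with $\chi(s)=s^2$ and Plancherel's identity,
\[
\sum_I\Bigl(\int yh_I\,dt\Bigr)^2\le4\pi\int_0^\infty\frac{y^2(t)}t\int_0^\infty\frac{\sin^2(st/2)}{s^2}\,ds\,dt=\pi^2\|y\|^2 .
\]
By duality $\|\sum c_Ih_I\|^2\le\pi^2\sum c_I^2$, and \eqref{var} gives {\bf D}.

Next, $\sigma S_n(\lambda)-\eta_T(\lambda)=\eps(h)$ with
\[
h(t)=t^{-1/2}\bigl[(M_n-M_0)\cos(\cdot\,t)\bigr](\lambda)-w(t)\cos\lambda t\;\mathbf 1_{[0,T]}(t).
\]
The mean of $\cos(\cdot\,t)$ over an interval of length $\ell$ is at most $2/(\ell t)$ in modulus, and it differs from any value on that interval by at most $\ell t$. So $|h(t)|$ is bounded by $C$ for $t\le1$, by $C(T^{-1}t^{1/2}+t^{-3/2})$ for $1\le t\le T$, and by $CTt^{-3/2}$ for $t>T$. This proves \eqref{approx}.

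Let $\lambda>0$ be a Lebesgue point of $f$, and let $\lambda\in I\in\D_j$, $\ell=|I|$. As $j\to\infty$, \eqref{var} gives
\[
\sigma^2v_j(\lambda)=\frac14\int_\R\bigl[f(\lambda_I+\ell x)+f(\lambda_I-\ell x)\bigr]|\hat h_*(x)|^2dx+o(1).
\]
Indeed, the cross term contains two translates of $\hat h_*\in L_2$ whose distance $2\lambda_I/\ell$ tends to infinity. The functions $f(\lambda_I\pm\ell x)$ are bounded and converge to $f(\lambda)$ locally in measure. Hence $\sigma^2v_j(\lambda)\to\pi f(\lambda)\ln2$, which is the first limit in \eqref{lim}.

Finally, let $w_T=w\mathbf 1_{[0,T]}$. Then $\int|\hat w_T|^2=2\pi\ln(1+T)$. Since $w$ decreases, integration by parts gives $|\hat w_T(x)|^2\le C\min(T,|x|^{-1},x^{-2})$. Thus $|\hat w_T|^2/(2\pi\ln(1+T))$ is an approximate identity with radially decreasing majorants of bounded integral. Its convolution with $f$ converges to $f$ at Lebesgue points. In the formula
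\[
E\eta_T^2(\lambda)=\frac14\int_\R f(u)|\hat w_T(u+\lambda)+\hat w_T(u-\lambda)|^2du
\]
the cross term is $O(1)$ by the same majorant. The second limit follows.
\end{proof}

First let the frequency $\lambda>0$ be known:
\begin{equation}\label{amp}
a(t,\theta)=\theta\,w(t)\cos\lambda t .
\end{equation}
Here $d_T^2=\frac12\ln T+O(1)$ and $\Phi_T(u,v)=(u-v)^2$, so \eqref{IO2} applies with $c_0=1$.

\begin{thm}\label{t2}
Let {\bf N1}--{\bf N3} hold. For almost every $\lambda>0$ with $f(\lambda)>0$ the l.s.e. in model \eqref{amp} has the following property. For any $\theta\in\Theta$ and $\beta>0$ there are $T_0,R_0,\rho_0>0$ such that
\[
\exp\Bigl\{-\frac{(1+\beta)R^2}{4\pi f(\lambda)}\Bigr\}\le P\{d_T|\theta_T-\theta|\ge R\}\le\exp\Bigl\{-\frac{(1-\beta)R^2}{4\pi f(\lambda)}\Bigr\}
\]
for $T>T_0$ and $R_0\le R\le\rho_0d_T$.
\end{thm}

\begin{proof}
It suffices to consider $\lambda$ in a fixed interval $\Lambda$. Apply Theorem~\ref{t1}(i) to the values $\gamma=k/n\le\gamma_0$, $k=1,2,\dots$, and use the Borel--Cantelli lemma. The function $Ee^{\gamma S_n}$ is nondecreasing in $\gamma\ge0$, and rounding $\gamma$ down to a multiple of $1/n$ changes the right side of \eqref{mgf} by at most $1$. So for almost every $\lambda$, every rational $\delta\in(0,1)$ and all large $n$, inequality \eqref{mgf} holds with $C+1$ in place of $C$ simultaneously for all $\gamma\in[0,\gamma_0]$. Fix such a $\lambda$ that also satisfies \eqref{lim} and $f(\lambda)>0$.

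Put $D_T^2=E\eta_T^2(\lambda)$ and $Y=\eta_T(\lambda)/D_T$. Then $D_T^2/d_T^2\to2\pi f(\lambda)$. The l.s.e. is the point of $\Theta^c$ nearest to $\theta+\eta_T(\lambda)/d_T^2$. If $\rho_0$ is less than the distance from $\theta$ to the ends of $\Theta$, the probability in the theorem therefore equals $P\{|Y|\ge Rd_T/D_T\}$. The upper bound follows from \eqref{ssg}.

For $p>1$, H\"older's inequality and \eqref{approx} give
\[
\ln Ee^{\gamma S_n}\le p^{-1}\ln Ee^{p\gamma\eta_T/\sigma}+C,\qquad0\le\gamma\le\gamma_0,
\]
with $C$ depending on $p$. Putting $s=p\gamma D_T/\sigma$ in \eqref{mgf}, we get
\[
\ln Ee^{sY}\ge\frac{s^2}2\cdot\frac{\sigma^2(V_n-\delta n)}{pD_T^2}-C .
\]
Let $\varkappa\in(0,\frac14)$. By \eqref{lim}, we can choose $p$ close to $1$ and $\delta$ small so that for large $T$
\begin{equation}\label{mgfY}
\ln Ee^{sY}\ge(1-\varkappa^2)s^2/2-C,\qquad0\le s\le\gamma_0D_T/\sigma .
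\end{equation}
On the other hand, by \eqref{ssg},
\[
Ee^{sY}\mathbf 1\{|Y-s|\ge2\varkappa s\}\le\sum_\pm Ee^{sY\pm2\varkappa s(Y-s)-4\varkappa^2s^2}\le2e^{(1-4\varkappa^2)s^2/2}.
\]
By \eqref{mgfY}, this is at most $\frac12Ee^{sY}$ once $s$ exceeds a constant independent of $T$. For such $s$ in the range \eqref{mgfY},
\[
P\{Y\ge(1-2\varkappa)s\}\ge\tfrac12e^{-(1+2\varkappa)s^2}Ee^{sY}\ge c\,e^{-(1+5\varkappa)s^2/2}.
\]
Take $s=Rd_T/((1-2\varkappa)D_T)$. Choose first $\varkappa$ small, and then $R_0$ large and $\rho_0$ small.
\end{proof}

\begin{cor}\label{c1}
Let a noise satisfy {\bf N1}--{\bf N3}, and let $b>1/(4\pi f_0)$. For all $\lambda$ in a set of positive measure, inequality \eqref{IO2} in model \eqref{amp} does not hold for all large $T$ and $R$ with any constant $B$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{t2} at the frequencies with $4\pi f(\lambda)b>1$, taking $\beta$ small and $R=\rho_0d_T$.
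\end{proof}

Now let the amplitude $A>0$ be known and the frequency unknown:
\begin{equation}\label{freq}
a(t,\theta)=A\,w(t)\cos\theta t,\qquad\Theta^c\subset(0,\infty).
\end{equation}
Here $d_T\sim AT/2$. The function $(\cos\tau t-\cos\theta t)^2$ equals $1-\cos(\tau-\theta)t$ plus harmonics whose frequencies are bounded away from zero. Hence, uniformly in $\tau\in\Theta^c$ and $T\ge1$,
\begin{equation}\label{psi}
\Psi_T(\tau):=\int_0^Tw^2(t)(\cos\tau t-\cos\theta t)^2dt=\ln(1+T|\tau-\theta|)+O(1).
\end{equation}
For large $T$ we thus have $\Phi_T(u,0)=A^2\ln(1+|u|)+O(1)$, and also $\Phi_T(u,v)\le C(u-v)^2$. So the model meets the assumptions of \eqref{IO1} with $g_T(R)=c\ln R$, except for the requirement $g_T(R)/\ln R\to\infty$.

\begin{thm}\label{t3}
Let {\bf N1}--{\bf N3} hold, and consider model \eqref{freq} with any $\theta\in\Theta$.

{\rm(i)} Suppose $\int_\Theta f\,d\lambda>0$. There are $A_0,\varkappa>0$, depending only on $f$ and $\Theta$, such that for $A\le A_0$
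\[
P\{d_T|\theta_T-\theta|\ge T^\varkappa\}\to1,\qquad T\to\infty .
\]

{\rm(ii)} Suppose $A^2>16\pi f_0$. For any $\beta>0$ there is $B$ such that for large $T$ and $R$
\[
P\{d_T|\theta_T-\theta|\ge R\}\le BR^{1+\beta-A^2/(16\pi f_0)} .
\]
\end{thm}

\begin{proof}
The l.s.e. maximizes $\eta_T(\tau)-\frac A2\Psi_T(\tau)$ over $\Theta^c$. By \eqref{var}, $E\eta_T'(\tau)^2\le\pi f_0T^2$. The oscillation of $\eta_T$ on an interval $J$ is at most $\int_J|\eta_T'|$. If $|J|\le1/T$, Jensen's inequality gives $Ee^{s\osc_J\eta_T}\le2e^{\pi f_0s^2/2}$ for $s>0$, whence
\begin{equation}\label{osc}
P\{\osc_J\eta_T\ge x\}\le2e^{-x^2/(2\pi f_0)}.
\end{equation}

(i) Let $\Lambda$ be $\Theta$ together with its left end. By \eqref{lim} there are $\delta\in(0,1)$, $n_0$ and a set $\Gamma$ with $m(\Gamma)>0$ such that $V_n\ge2\delta n$ on $\Gamma$ for $n\ge n_0$. They depend only on $f$ and $\Theta$. Take $\gamma_0$ from Theorem~\ref{t1} and put $c_*=\sigma\gamma_0\delta/6$. Since $V_n$ is constant on the intervals of $\D_n$, part (ii) of that theorem shows that a.s.
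\[
\max_\Lambda\sigma S_n\ge3c_*n\ge3c_*\ln T\qquad\text{for all large }T.
\]
By \eqref{approx}, $|\eta_T-\sigma S_n|\le c_*\ln T$ at all the midpoints of the intervals of $\D_n$, except on an event of probability at most $2Te^{-c\ln^2T}$. Hence
\[
P\Bigl\{\max_{\Theta^c}\eta_T\ge2c_*\ln T\Bigr\}\to1 .
\]
By \eqref{psi}, $\eta_T(\theta_T)\ge\max\eta_T-\frac A2(\ln T+C)$. So for $A\le A_0:=c_*$ we have $\eta_T(\theta_T)\ge c_*\ln T$ with probability tending to $1$.

Cover the set $U=\{\tau\in\Theta^c:|\tau-\theta|\le T^{2\varkappa-1}\}$ by at most $3T^{2\varkappa}$ intervals of length $1/T$. Using $E\eta_T^2\le2\pi f_0\ln(1+T)$ at one point of each, together with \eqref{osc}, we get
\[
P\Bigl\{\max_U\eta_T\ge c_*\ln T\Bigr\}\le T^{2\varkappa-c_*^2/(16\pi f_0)+o(1)} .
\]
This tends to zero for $\varkappa=c_*^2/(64\pi f_0)$. Thus $P\{\theta_T\in U\}\to0$. It remains to note that $d_TT^{2\varkappa-1}\ge T^\varkappa$ for large $T$.

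(ii) Suppose that $k\le T|\theta_T-\theta|\le k+1$, where $k\ge2$. Then $\theta_T$ lies in one of at most two intervals $J\subset\Theta^c$ of length at most $1/T$, with an end at $\tau=\theta\pm k/T$. Since $Q_T(\theta_T)\le Q_T(\theta)$, \eqref{psi} gives
\begin{equation}\label{shell}
\eta_T(\tau)-\eta_T(\theta)+\osc_J\eta_T\ge\tfrac A2(\ln k-C).
\end{equation}
The variance of $\eta_T(\tau)-\eta_T(\theta)$ is at most $2\pi f_0(\ln k+C)$. Apply \eqref{osc} with $x=\ln^{2/3}k$. We find that \eqref{shell} has probability at most $k^{-A^2/(16\pi f_0)+o(1)}$ as $k\to\infty$, uniformly in $T$. Sum over $k\ge RT/d_T-1$.
\end{proof}

Part (ii) is a routine union bound. Together with part (i), it shows that for every noise of the class logarithmic growth of $\Phi_T(u,0)$ is the borderline order for the normalized l.s.e. to be bounded in probability. We do not determine the critical value of $A$. For Gaussian noise, Theorem~\ref{t2} is elementary and Theorem~\ref{t3}(i) follows from Sudakov's minoration. That minoration is false for j.s.s.-G. families in general, as the maximum of independent signs shows.

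\section{Sample continuity of a stationary jointly strictly sub-Gaussian noise}\label{s4}

In \cite{IO} condition {\bf N1} is imposed separately from the conditions on $f$. One may ask whether a non-Gaussian noise can satisfy it for a regular spectral density for which the Gaussian process cannot. For Gaussian processes the criterion below comes from the work of Hunt \cite{Hu}, Belyaev \cite{Be} and Nisio \cite{Ni}. For Fourier series with independent coefficients the necessary condition is due to Paley and Zygmund, see \cite{Ka}. The sufficiency part is standard for sub-Gaussian processes too (cf. \cite{JM,BK}). What we add is necessity for all j.s.s.-G. processes.

\begin{thm}\label{t4}
Let {\bf N2} and {\bf N3} hold, and let $\lambda f(\lambda)$ be nonincreasing for large $\lambda$. If
\begin{equation}\label{crit}
\int_1^\infty\sqrt{f(\lambda)/\lambda}\,d\lambda<\infty,
\end{equation}
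then $\eps$ has a modification satisfying {\bf N1}. Otherwise every measurable modification of $\eps$ is a.s. unbounded on every interval.
\end{thm}

\begin{proof}
It suffices to treat short intervals. After an affine change of time we may therefore assume that the interval is $\Lambda=[0,1)$ and that $\lambda f(\lambda)$ is nonincreasing for $\lambda\ge1$. The numbers $s_j=(2^jf(2^j))^{1/2}$, $j\ge0$, do not increase, and
\[
s_{j+1}^2\ln2\le\int_{2^j}^{2^{j+1}}f\,d\lambda\le s_j^2\ln2 .
\]
Condition \eqref{crit} is equivalent to $\sum s_j<\infty$.

Suppose the series converges. Put $t_r=2^{-2^{r+1}}$ and $\varrho_r^2=\sup_{|t|\le t_r}E(\eps(t)-\eps(0))^2$. Splitting the spectral integral at $|\lambda|=t_r^{-1/2}$ gives $\varrho_r\le C(t_r^{1/2}+\sum_{i\ge r}2^{i/2}s_{2^i})$. So
\[
\sum_r2^{r/2}\varrho_r\le C+C\sum_i2^is_{2^i}<\infty .
\]
This says that Dudley's entropy integral is finite, which is sufficient for a process with sub-Gaussian increments to have a continuous modification \cite[Chapter 11]{LT}.

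Suppose now that $\sum s_j=\infty$. Put $u_j=\max_{0\le i\le j}2^{-(j-i)/4}s_i$. Then
\begin{equation}\label{env}
s_j\le u_j,\qquad2^{-1/4}u_j\le u_{j+1}\le u_j,\qquad\sum_{j<n}u_j\le7\sum_{j<n}s_j .
\end{equation}
We claim that $\zeta_I=\langle\eps\rangle_I/(\sigma u_j)$, $I\in\D_j$, satisfy {\bf D} for a large constant $\sigma$. Let $Y$ belong to the closed linear span of $\eps$, with $EY^2=1$. By the spectral representation,
\[
F(t):=E\eps(t)Y=\int e^{i\lambda t}y(\lambda)f(\lambda)d\lambda,\qquad\int|y|^2f\,d\lambda=1 .
\]
Apply \eqref{haar} with $\chi(s)=4^{-j}u_j^2$ for $2^{-j-1}<s\le2^{-j}$. By Plancherel's identity,
\[
\sum_j\sum_{I\in\D_j}u_j^{-2}\langle F\rangle_I^2\le C\operatorname*{ess\,sup}_\lambda\;f(\lambda)\sum_{j\ge0}2^ju_j^{-2}\min(1,4^{-j}\lambda^2).
\]
For $2^k\le|\lambda|<2^{k+1}$, $k\ge0$, we have $f(\lambda)\le2^{-k}u_k^2$. By \eqref{env}, the expression under the supremum is then at most $\sum_{j\le k}2^{j-k}+4\sum_{j>k}2^{-(j-k)/2}$. For $|\lambda|<1$ it is at most $f_0u_0^{-2}\sum_j2^{-j/2}$. Thus $\sum_I(E\zeta_IY)^2\le1$ for large $\sigma$, and {\bf D} follows by duality.

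For $I\in\D_j$, $j\ge1$,
\[
E\langle\eps\rangle_I^2=\int_\R f(\lambda)\Bigl(\frac{1-\cos(2^{-j-1}\lambda)}{2^{-j-1}\lambda}\Bigr)^2d\lambda\ge c\int_{2^{j-1}}^{2^j}f\,d\lambda\ge cs_j^2 .
\]
So $v_j\ge cs_j^2/u_j^2$. By the Cauchy--Schwarz inequality and \eqref{env}, there is $\delta\in(0,1)$ such that $\sum_{j<n}u_jv_j\ge2\delta\sum_{j<n}u_j$ for large $n$.

Take the intervals $J_n$ of Theorem~\ref{t1}(ii) with $\Gamma=\Lambda$. Along them, the partial sums of the numbers $\zeta_jr_j-\frac\gamma2(v_j-\delta)$ are bounded below by $-H$, where $H\ge0$ is random and finite. Since $u_j$ does not increase, Abel summation gives, for large $n$,
\[
\frac1{|J_n|}\int_{J_n}\eps\,dt-\int_0^1\eps\,dt=\sigma\sum_{j<n}u_j\zeta_jr_j\ge\frac{\sigma\gamma\delta}2\sum_{j<n}u_j-\sigma u_0H .
\]
The right side tends to infinity, so $\eps$ is a.s. unbounded on $\Lambda$.
\end{proof}

For instance, let $f$ be bounded with $f(\lambda)=\lambda^{-1}(\ln\lambda)^{-\alpha}$ for large $\lambda$, where $\alpha>1$. A noise satisfying {\bf N1}--{\bf N3} with this density exists if and only if $\alpha>2$.

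\section{Two examples}\label{s5}

Both examples are filtered orthogonal series of the kind introduced in \cite[Example 4.2]{IO}. We use the local cosine basis of Coifman and Meyer \cite{AWW}: there is a real $C^\infty$ function $\varphi$ supported in $[\frac23,\frac83]$ such that
\[
\varphi_{jk}(t)=2^{(1-j)/2}\varphi(2^{-j}t)\cos\bigl(\pi(k+\tfrac12)(2^{-j}t-1)\bigr),\qquad j\in\mathbb Z,\ k\ge0,
\]
is an orthonormal basis of $L_2(\R_+)$. Given centered orthonormal r.v.'s $\xi_{jk}$, put $\xi(t)=\sum\xi_{jk}\int_0^t\varphi_{jk}(s)ds$ for $t\ge0$. For $t<0$ let $\xi$ be an independent Wiener process. Fix a nonzero $C^\infty$ function $\psi$ supported in $[0,1]$ and set
\[
\eps(t)=\int_\R\psi(t-s)\,d\xi(s).
\]
Then {\bf N3} holds with $f=|\hat\psi|^2/(2\pi)$, which is positive almost everywhere. Since $E(\eps(t)-\eps(s))^2\le C(t-s)^2$, we can take $\eps$ to satisfy {\bf N1}.

In this section we allow $w(t)=(1+t)^{-\alpha}$, $0\le\alpha\le\frac12$, in $\eta_T$ and in model \eqref{amp}. For $\lambda\ge0$,
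\[
\eta_T(\lambda)=\eta_T^0(\lambda)+\sum_{j,k\ge0}c_{jk}(\lambda)\xi_{jk},\qquad
c_{jk}(\lambda)=\int_0^1\psi(x)\int_0^{T-x}w(s+x)\cos\lambda(s+x)\,\varphi_{jk}(s)\,ds\,dx .
\]
The term $\eta_T^0$ comes from the Wiener process and from the levels $j<0$. It involves only $s\in[-1,2]$, so its variance is bounded.

Now define $n$ by $2^{n+1}\le T<2^{n+2}$, and put
\[
\lambda_{jk}=\pi(k+\tfrac12)2^{-j},\qquad D_{jk}(\lambda)=1+2^j|\lambda-\lambda_{jk}| .
\]
Substitute $s=2^jy$ in the inner integral. The amplitude $2^{j/2}w(2^jy+x)\varphi(y)$ and its first two derivatives in $y$ are $O(2^{j(1/2-\alpha)})$, and the frequencies are $2^j(\lambda\pm\lambda_{jk})$. For $j>n+2$ the coefficients vanish. For $j<n$ the support of $\varphi_{jk}$ lies in $[0,T-1]$, so $c_{jk}$ does not depend on $T$ and we can integrate by parts twice without boundary terms. At the three remaining levels we integrate by parts once. This gives
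\begin{align}
|c_{jk}(\lambda)|+2^{-j}|c_{jk}'(\lambda)|&\le C2^{j(1/2-\alpha)}D_{jk}(\lambda)^{-2},&&0\le j<n,\label{cA}\\
|c_{jk}(\lambda)|&\le C2^{j(1/2-\alpha)}D_{jk}(\lambda)^{-1},&&n\le j\le n+2.\label{cB}
\end{align}

\begin{exm}
Let the $\xi_{jk}$ be independent symmetric signs. Then {\bf N1}--{\bf N3} hold. We show that \emph{for $0\le\alpha<\frac12$ and every $\lambda>0$, inequality \eqref{IO2} holds in model \eqref{amp} with every $b>0$, for large $T$ and $R$.} So Theorem~\ref{t2} does not extend to slower power damping or to the undamped harmonic.

Here $d_T$ is of order $T^{1/2-\alpha}$. Fix $N\ge2$. By \eqref{cA} and \eqref{cB}, the sum of $|c_{jk}|$ over the terms with $j<n$ or $D_{jk}\le N$ is at most $Cd_T\ln N$. The rest of $\eta_T$ has variance at most $Cd_T^2/N+C$. Hence for $R>C\ln N$
\[
P\{d_T|\theta_T-\theta|\ge R\}\le P\{|\eta_T|\ge Rd_T\}\le2\exp\Bigl\{-\frac{c\,(R-C\ln N)^2}{N^{-1}+d_T^{-2}}\Bigr\},
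\]
and it remains to take $N$ large.

For $\alpha=\frac12$ the same bounds write $\eta_T$ as the sum of a variable bounded by $C\ln T$ and a strictly sub-Gaussian variable of bounded variance. So for a large fixed $\rho$ and all large $T$ we have $P\{|\theta_T-\theta|\ge\rho\}\le e^{-c\ln^2T}$, however wide $\Theta$ is. Thus the restriction $R\le\rho_0d_T$ in Theorem~\ref{t2} is also needed.
\end{exm}

\begin{exm}
Let $\alpha=\frac12$ and $\delta\in(0,1)$. We construct a noise that satisfies {\bf N1}, {\bf N3} and
\begin{equation}\label{near}
Ee^Y\le\exp\{\tfrac{1+\delta}2EY^2\}
\end{equation}
for all $Y$ in its closed linear span, and for which
\begin{align}
P\{|\theta_T-\theta|\ge\rho\}&\le e^{-c\ln^2T}&&\text{in model \eqref{amp}, for all }\lambda,\rho>0,\label{e1}\\
P\{d_T|\theta_T-\theta|\ge R\}&\le e^{-c\ln^2R}&&\text{in model \eqref{freq}, for all }A>0 .\label{e2}
\end{align}
Here $T$ and $R$ are large, and $c$ may depend on the parameters. The proofs in \cite{IO} work under \eqref{near}, with $(1+\delta)f_0$ in place of $f_0$. By \eqref{e1} and \eqref{e2}, Theorems~\ref{t2} and~\ref{t3}(i) both fail under it.

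The construction adapts the stopped martingale used by Pisier \cite{Pi} to obtain the Bourgain--Lewko example \cite{BL} of a sub-Gaussian orthonormal system that is not Sidon. Let $e_{jk}$ be independent symmetric signs, and let $\xi_{jk}=e_{jk}$ for $j<0$. For $j=0,1,\dots$ define successively
\[
\xi_{jk}=\frac{e_{jk}\mathbf 1_{G_{jk}}}{\sqrt{P(G_{jk})}},\qquad Y_j(\lambda)=\sum_{k\ge0}c_{jk}(\lambda)\xi_{jk},
\]
where $c_{jk}$ has its value for large $T$, and
\[
G_{jk}=\Bigl\{\Bigl|\sum_{l=j-h}^{j-1}Y_l(\lambda_{jk})\Bigr|\le Hh^{3/4}\ \text{ for all }1\le h\le j\Bigr\}.
\]

Suppose that $|\xi_{lk}|\le\sqrt{1+\delta}$ for $l<j$. By \eqref{cA}, $|Y_l|\le C_1$ and $Y_l$ has Lipschitz constant at most $C_12^l$, where $C_1$ depends only on $\varphi$ and $\psi$. For a fixed $\lambda$ the $Y_l(\lambda)$ are martingale differences. By Azuma's inequality,
\[
1-P(G_{jk})\le2\sum_{h\ge1}\exp\Bigl\{-\frac{H^2h^{1/2}}{2C_1^2}\Bigr\}\le\frac\delta{1+\delta}
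\]
if the constant $H$ is large. So the bound $|\xi_{jk}|\le\sqrt{1+\delta}$ holds at all levels. Given the lower levels, the variables of level $j$ are independent and symmetric. Hence the $\xi_{jk}$ are orthonormal, and successive conditioning and Fatou's lemma give \eqref{near}.

We claim that, surely,
\begin{equation}\label{window}
\Bigl|\sum_{l=i}^{i+h-1}Y_l(\lambda)\Bigr|\le Ch^{3/4},\qquad i\ge0,\ h\ge1,\ \lambda\ge0 .
\end{equation}
Fix $i$ and $\lambda$, denote the sum by $\Sigma_h$, and let $j=i+h$. Replacing $\lambda$ by $\lambda_{jk}$ changes $\Sigma_h$ by at most
\[
C_1\sum_{l<j}\min\bigl(2,2^{l-j}D_{jk}(\lambda)\bigr)\le C_2\bigl(1+\ln D_{jk}(\lambda)\bigr).
\]
Suppose $|\Sigma_h|$ exceeds the threshold $Hh^{3/4}+C_2(1+2\ln h)$. Then $\xi_{jk}=0$ for all $k$ with $D_{jk}(\lambda)\le h^2$, and \eqref{cA} gives $|\Sigma_{h+1}-\Sigma_h|\le Ch^{-2}$. The threshold increases with $h$, and every step is at most $C_1$. So $|\Sigma_h|$ never exceeds the threshold by more than $C_1+C\sum_hh^{-2}$. This proves \eqref{window}.

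By \eqref{cB}, $\eta_T=\sum_{j<n}Y_j+\eta_T^*$, where $\eta_T^*(\lambda)$ has bounded variance and its multiples satisfy \eqref{near}. By \eqref{window} the first term is $O(\ln^{3/4}T)$. In model \eqref{amp}, the event $|\theta_T-\theta|\ge\rho$ requires $|\eta_T|\ge\rho d_T^2\sim\frac\rho2\ln T$. This gives \eqref{e1}.

For \eqref{e2}, return to \eqref{shell}, where $|\tau-\theta|=k/T$, and put $h=\min(n,\lceil\log_2k\rceil)$. By the Lipschitz bounds, the levels $j<n-h$ contribute at most $C_1$ to $\eta_T(\tau)-\eta_T(\theta)$. By \eqref{window}, the levels $n-h\le j<n$ contribute $O(\ln^{3/4}k)$. Inequality \eqref{osc} remains true with $(1+\delta)f_0$ in place of $f_0$. So \eqref{shell} has probability at most $Ce^{-c\ln^2k}$, and summation over $k\ge RT/d_T-1$ gives \eqref{e2}.
\end{exm}

\begin{thebibliography}{99}
\bibitem{AWW} Auscher, P., Weiss, G., Wickerhauser, M.V.: Local sine and cosine bases of Coifman and Meyer and the construction of smooth wavelets. In: Wavelets: A Tutorial in Theory and Applications, pp.~237--256. Academic Press (1992)
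\bibitem{Be} Belyaev, Yu.K.: Continuity and H\"older's conditions for sample functions of stationary Gaussian processes. In: Proc. 4th Berkeley Sympos. Math. Statist. Probab., vol.~II, pp.~23--33 (1961)
\bibitem{BCG} Bobkov, S.G., Chistyakov, G.P., G\"otze, F.: Strictly subgaussian probability distributions. Electron. J. Probab. {\bf29}, no.~62 (2024)
\bibitem{BL} Bourgain, J., Lewko, M.: Sidonicity and variants of Kaczmarz's problem. Ann. Inst. Fourier {\bf67}, 1321--1352 (2017)
\bibitem{BK} Buldygin, V.V., Kozachenko, Yu.V.: Metric Characterization of Random Variables and Random Processes. Amer. Math. Soc. (2000)
\bibitem{De} Dembo, A.: Moderate deviations for martingales with bounded jumps. Electron. Commun. Probab. {\bf1}, 11--17 (1996)
\bibitem{GS} Golubev, Yu., Spokoiny, V.: Exponential bounds for minimum contrast estimators. Electron. J. Stat. {\bf3}, 712--746 (2009)
\bibitem{GH} Guionnet, A., Husson, J.: Large deviations for the largest eigenvalue of Rademacher matrices. Ann. Probab. {\bf48}, 1436--1465 (2020)
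\bibitem{HKZ} Hsu, D., Kakade, S.M., Zhang, T.: A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab. {\bf17}, no.~52 (2012)
\bibitem{Hu} Hunt, G.A.: Random Fourier transforms. Trans. Amer. Math. Soc. {\bf71}, 38--69 (1951)
\bibitem{IH} Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. Springer (1981)
\bibitem{Iv} Ivanov, A.V.: Large deviations of regression parameter estimate in the models with stationary sub-Gaussian noise. Theory Probab. Math. Statist. {\bf95}, 99--108 (2017)
\bibitem{IO} Ivanov, A.V., Orlovskyi, I.V.: Large deviations of regression parameter estimator in continuous-time models with sub-Gaussian noise. Mod. Stoch. Theory Appl. {\bf5}(2), 191--206 (2018)
\bibitem{JM} Jain, N.C., Marcus, M.B.: Sufficient conditions for the continuity of stationary Gaussian processes and applications to random series of functions. Ann. Inst. Fourier {\bf24}(2), 117--141 (1974)
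\bibitem{Ka} Kahane, J.-P.: Some Random Series of Functions, 2nd edn. Cambridge Univ. Press (1985)
\bibitem{KP} Kahane, J.-P., Peyri\`ere, J.: Sur certaines martingales de Benoit Mandelbrot. Adv. Math. {\bf22}, 131--145 (1976)
\bibitem{LT} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
\bibitem{Ni} Nisio, M.: On the continuity of stationary Gaussian processes. Nagoya Math. J. {\bf34}, 89--104 (1969)
\bibitem{PSZW} Peligrad, M., Sang, H., Zhong, Y., Wu, W.B.: Exact moderate and large deviations for linear processes. Statist. Sinica {\bf24}, 957--969 (2014)
\bibitem{PW} Peligrad, M., Wu, W.B.: Central limit theorem for Fourier transforms of stationary processes. Ann. Probab. {\bf38}, 2009--2022 (2010)
\bibitem{Pi} Pisier, G.: Subgaussian sequences in probability and Fourier analysis. Graduate J. Math. {\bf1} (2016)
\bibitem{Rao} Prakasa Rao, B.L.S.: On the exponential rate of convergence of the least squares estimator in the nonlinear regression model with Gaussian errors. Statist. Probab. Lett. {\bf2}, 139--142 (1984)
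\bibitem{SZ} Salem, R., Zygmund, A.: Some properties of trigonometric series whose terms have random signs. Acta Math. {\bf91}, 245--301 (1954)
\bibitem{SD} Sieders, A., Dzhaparidze, K.: A large deviation result for parameter estimators and its application to nonlinear regression analysis. Ann. Statist. {\bf15}, 1031--1049 (1987)
\end{thebibliography}

\end{document}
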